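# Forecasting with overfitted Markov regime-switching autoregressive models: a uniform, nearly parametric rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study forecasts from a Gaussian Markov regime-switching autoregression that is fitted, possibly with too many regimes, to the same series that it is used to predict. The fitted number of regimes and the lag bound are fixed, the coefficients and variances lie in a compact set, and the true process is a stationary member of the model with uniformly stable regimes. We consider all parameter values whose log-likelihood is within a power of $\log n$ of the true log-likelihood. We prove that the worst of their $h$-step predictive densities has expected squared Hellinger error at most $h(\log n)^C/n$. The bound is uniform in the true parameter. It requires no identifiability and no condition on the true or fitted transition matrix, and it is minimax up to the logarithmic factor. It covers maximum likelihood, suitably tuned SCAD estimators, and models selected by information criteria. We also show that almost sure convergence can fail over this set of parameter values.

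**Key words:** Autoregressive models, Hidden Markov models, Minimax risk, Overfitting, Regularization methods, Same-realization prediction.

## 1. Introduction

Markov regime-switching autoregressive (MSAR) models (Hamilton, 1989) are often used for forecasting. One maximizes a likelihood, perhaps with a penalty, runs the fitted filter to the end of the series, and reports the predictive distribution. The number of regimes $K$ is rarely known, so it matters whether this procedure is safe when too many regimes are fitted.

The regular theory of Douc et al. (2004) does not apply to an overfitted model. The parameters are not identified, and the likelihood ratio can diverge (Gassiat and Keribin, 2000). Even for independent data, parameter estimates can converge very slowly (Ho and Nguyen, 2016). In addition, a surplus regime may be entered rarely and then persist, so the fitted filter need not forget its past.

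Khalili and Stephens (2021) proposed regularized estimators for sparse MSAR models and emphasized prediction under overfitting. Their Theorem 3(ii) states that the estimated predictive density is consistent when $K$ is overestimated. It concerns a fixed true model with positive transition probabilities, and it gives no rate.

Standard likelihood arguments bound the *average* error of the in-sample predictions. A forecaster needs the *last* prediction, and the estimator has already seen the observations that drive it. A surplus regime could be fitted to the last few observations. It would then barely affect the average error, yet determine the forecast. Same-realization prediction needs separate analysis even for linear autoregressions (Ing and Wei, 2003).

The closest results with rates are of two kinds. Lehéricy (2021) bounds the Kullback–Leibler rate of penalized maximum likelihood in hidden Markov models, allowing misspecification, under mixing assumptions and lower bounds on the fitted transitions. That criterion measures performance on an independent series. Han et al. (2024), building on Han et al. (2023), obtain same-realization risk $O(n^{-1}\log n)$ for finite-alphabet hidden Markov models without mixing assumptions, and also treat Gaussian emissions. Their logarithmic factor is smaller than ours. Their predictor, however, is specially constructed by averaging the predictions of a universal code over stretches of the past. We know of no such guarantee for the usual fitted forecast.

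Our contributions are the following. In the Gaussian case they assume fixed model dimensions, a compact set of coefficients and variances, and a stationary true process with uniformly stable regimes.

1. We show that all well-fitting parameter values simultaneously have squared Hellinger forecast error of order $h/n$ at horizon $h\le n$, up to a power of $\log n$. The bound is uniform over true models whose regimes may coincide and whose chains may be reducible, periodic or arbitrarily persistent.
2. We deduce bounds for the mean-squared error and logarithmic score of likelihood-based forecasts. The number of regimes need not be selected consistently. The Hellinger bound also holds for finite-alphabet hidden Markov models.
3. We show that the order $h/n$ cannot be improved, and that the simultaneous convergence cannot be made almost sure.

The main tool is a structural result about the likelihood. Up to negligible errors, the parameter space splits into $(\log n)^C$ non-random pieces, on each of which the likelihood is nearly constant and is a polynomial of degree $(\log n)^C$.

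Section 2 introduces the models, and Section 3 the prediction problem. Section 4 states the results, which are discussed in Section 5. The proofs are in the Supplement that follows the references.

## 2. Gaussian MSAR models and the conditional likelihood

Fix integers $\kappa\ge1$ and $q\ge0$, and a compact set $\Gamma\subset\mathbb R^{q+1}\times(0,\infty)$. Let $x_t=(1,Y_{t-1},\ldots,Y_{t-q})^\top$. In an MSAR model,

$$Y_t=\theta_{S_t}^\top x_t+\nu_{S_t}^{1/2}\varepsilon_t ,$$

where $S_t$ is a finite Markov chain and the $\varepsilon_t$ are independent standard normal variables, independent of the chain.

**The fitted model.** Its parameter $\Phi$ consists of an arbitrary $\kappa\times\kappa$ stochastic matrix $(\alpha_{ij})$ and points $(\theta_j,\nu_j)\in\Gamma$, $j\le\kappa$. With an initial law $\gamma$, the conditional log-likelihood is

$$\ell_n(\Phi,\gamma)=\log\sum_{s_0,\ldots,s_n}\gamma_{s_0}\prod_{t=1}^n\alpha_{s_{t-1}s_t}\,\phi(Y_t;\theta_{s_t}^\top x_t,\nu_{s_t}),$$

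where $\phi(\cdot;\mu,\nu)$ is the normal density. Models with fewer regimes are included by making regimes unreachable. The fitted regimes need not be stable.

**The true model.** Fix $M_0<\infty$ and $\rho_0<1$. Let $\mathcal M$ be the class of stationary MSAR processes $(S_t,Y_t)_{t\in\mathbb Z}$ that have $K\le\kappa$ regimes in $\Gamma$, and whose companion matrices $\mathsf C_1,\ldots,\mathsf C_K$ satisfy

$$\|\mathsf C_{j_1}\cdots\mathsf C_{j_t}\|\le M_0\rho_0^t\quad\text{for all }t\text{ and }j_1,\ldots,j_t. \tag{2.1}$$

This condition is void if $q=0$. It holds for suitable $(M_0,\rho_0)$ if the absolute lag coefficients of each regime sum to less than one. The true transition matrix is unrestricted.

Let $\mathcal F_t=\sigma(Y_u:u\le t)$. Let $p_t^*$ be the true conditional density of $Y_t$ given $\mathcal F_{t-1}$, evaluated at $Y_t$, and put $\ell_n^*=\sum_{t=1}^n\log p_t^*$. Then $\exp(\ell_n^*)$ is a mixture of the true likelihoods started from each state. Since regimes can be relabelled,

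$$\max_\Phi\ell_n(\Phi,\delta_s)\ge\ell_n^*\quad\text{for every initial state }s. \tag{2.2}$$

## 3. Prediction

Let $f_{\Phi,\gamma}$ be the predictive density of $(Y_{n+1},\ldots,Y_{n+h})$ obtained by filtering the observations $Y_{1-q},\ldots,Y_n$ under $(\Phi,\gamma)$. Let $f^*$ be the true conditional density given $\mathcal F_n$. The benchmark thus knows both the true parameter and the infinite past. Our loss is

$$H^2(f,f^*)=1-\int\sqrt{ff^*}.$$

For $b>0$, define the set of well-fitting values and its worst forecast error:

$$\Theta_n(b)=\{(\Phi,\gamma):\ell_n(\Phi,\gamma)\ge\ell_n^*-(\log n)^b\},\qquad
\Delta_{n,h}=\sup_{(\Phi,\gamma)\in\Theta_n(b)}H^2(f_{\Phi,\gamma},f^*).$$

Call an estimator *well-fitting* if, for some $b$, it belongs to $\Theta_n(b)$ with probability $1-O(n^{-2})$, uniformly over $\mathcal M$. By (2.2), the following estimators are well-fitting.

- The conditional maximum likelihood estimator, and any local maximum or EM iterate whose log-likelihood is within a fixed power of $\log n$ of the maximum.
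- The penalized maximizer of Khalili and Stephens (2021) over our parameter space, with the SCAD penalty (Fan and Li, 2001) and any tuning parameter $\lambda_n\le n^{-1/2}(\log n)^a$, for fixed $a$. This includes their choice $n^{-1/2}\log n$. Indeed, the SCAD penalty is $O(n\lambda_n^2)$, and their variance penalty varies by $O\{n^{-1/2}(1+\max_tY_t^2)\}$ over $\Gamma$.
- The fit chosen from such fits with $1,\ldots,\kappa$ regimes by AIC, BIC or their regularized versions. Its log-likelihood is at most $O(\log n)$ below that of the $\kappa$-regime fit.

Replacing a fixed initial state by the uniform law when forecasting lowers $\ell_n$ by at most $\log\kappa$, so this is also allowed.

## 4. Theoretical study

**Notation:** Expectations are under the true process, and $\sup_{\mathcal M}$ is the supremum over that process.

**Main results:** The first theorem controls all well-fitting values at once.

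**Theorem 1.** *In the setting of Section 2, for every $b>0$ there is a constant $C=C(\kappa,q,\Gamma,M_0,\rho_0,b)$ such that, for all $n\ge3$ and $1\le h\le n$,*

$$\sup_{\mathcal M}E\,\Delta_{n,h}\le\frac{h(\log n)^C}{n}.$$

The true model may therefore change with $n$. For example, two regimes may differ by $n^{-1/4}$, or a transition probability may be of order $1/n$, so that $K$ cannot be reliably detected. The horizon may also grow: the joint law of the next $n/(\log n)^{C+1}$ observations is estimated consistently.

**Corollary 1.** *In the setting of Section 2, fix $h$. Let $\widehat f$ be the predictive density of a well-fitting estimator, and let $\widehat Y_{n+h}$ be its predictive mean for $Y_{n+h}$. For some $C$ and all $n\ge3$, uniformly over $\mathcal M$,*

$$E(Y_{n+h}-\widehat Y_{n+h})^2-E\{Y_{n+h}-E(Y_{n+h}\mid\mathcal F_n)\}^2\le\frac{(\log n)^C}{n},\qquad
E\int f^*\log\frac{f^*}{\widehat f}\le\frac{(\log n)^C}{n}.$$

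*Moreover, for each $b$ there is $C'$ such that $\sum_{n=3}^N\Delta_{n,1}=O\{(\log N)^{C'}\}$ almost surely, for every process in $\mathcal M$.*

The last statement concerns a forecaster who refits after each observation. Errors exceeding a fixed size occur at only polylogarithmically many of the first $N$ dates. The next result shows that, over $\Theta_n(b)$, they need not stop.

**Theorem 2.** *Let $q=0$, $\kappa\ge2$ and $\Gamma\supset[0,1]\times\{1\}$.*

(i) *There is $c>0$ such that every predictive density $\widehat f$ based on $Y_1,\ldots,Y_n$ satisfies $\sup_{\mathcal M}EH^2(\widehat f,f^*)\ge ch/n$, for $1\le h\le n$.*

(ii) *Let the $Y_t$ be independent $N(0,1)$. Almost surely, for infinitely many $n$, some $(\Phi,\gamma)$ has $\ell_n(\Phi,\gamma)\ge\ell_n^*$ and one-step predictive mean at least $3/4$. Hence $\limsup_n\Delta_{n,1}>0$.*

Part (ii) concerns the whole set $\Theta_n(b)$. It does not decide almost sure convergence for a particular maximizer.

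The lower bound on the variances in Theorem 1 cannot be dropped. In the setting of (ii), add to the true regime an absorbing regime $N(Y_n,n^{-3})$, entered with probability $1/n$. For large $n$, this model fits better than the truth and its forecast is nearly a point mass. Allowing variances down to $n^{-3}$ leaves the metric entropy of order $\log n$, so an entropy bound of that order cannot by itself yield Theorem 1.

**Theorem 3.** *Consider hidden Markov models with at most $\kappa$ states on a finite alphabet $\mathcal Y$, with unrestricted transition and emission probabilities. The bound of Theorem 1 holds uniformly over all stationary true processes of this form, with $C=C(\kappa,|\mathcal Y|,b)$.*

## 5. Summary and discussion

For the stable MSAR models of Section 2, a good fit is enough for a good end-of-sample forecast. Overfitting, weak identification and slow switching together cost at most a power of $\log n$. This gives the prediction statement of Khalili and Stephens (2021) a uniform form with a nearly optimal rate.

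Several restrictions remain. Condition (2.1) is stronger than their moment condition and excludes explosive true regimes. The dimensions $\kappa$ and $q$ are fixed, and our exponent $C$ is large. Penalties of polynomial size, such as the usual LASSO penalty, are not covered. We also give no guarantee that EM reaches $\Theta_n(b)$.

# Supplement

## S1. Preliminaries

Write $L=\log n$. We may assume that $b\ge3$ and that $n$ is large. Constants $C,c>0$ may change from line to line and are uniform over $\mathcal M$. An event has *overwhelming probability* if its complement has probability $O(n^{-a})$ for every $a$, uniformly over $\mathcal M$.

Intervals are sets of consecutive integers. The matrix norm is the largest absolute row sum. The matrix of $r\times r$ minors of $X$ is denoted by $\Lambda^rX$. It satisfies $\Lambda^r(XX')=\Lambda^rX\,\Lambda^rX'$ and $\|\Lambda^rX\|\le\|X\|^r$.

Define

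$$A_t(\Phi)(i,j)=\frac{\alpha_{ij}\phi(Y_t;\theta_j^\top x_t,\nu_j)}{p_t^*},\qquad A_I=\prod_{t\in I}A_t,\qquad Z_{s,t}(i)=(A_{(s,t]}\mathbf 1)(i),$$

with products in time order. Thus $Z_{s,t}(i)$ is the likelihood ratio of the fitted model started in state $i$ at time $s$, and it has mean one. The $H^2$ loss of its $h$-step forecast at time $t$ is

$$d_{s,t}(i)=1-E\big[\{Z_{s,t+h}(i)/Z_{s,t}(i)\}^{1/2}\,\big|\,\mathcal F_t\big]. \tag{S.1}$$

**A grid.** Round $\Phi$ to a point $\Phi^\circ$ as follows. Move each $(\theta_j,\nu_j)$ to an $n^{-4}$-net of $\Gamma$. Put $\bar\alpha_{ij}=\max(\alpha_{ij},e^{-L^{b+3}})$. In each row, round all the $\bar\alpha_{ij}$ except a largest one up to an integer power of $e^{-1/n^3}$. Adjust the remaining entry so that the row sums to one. The possible values of $\Phi^\circ$ form a grid $\mathbb G$ of size at most $n^C$, with positive transition matrices.

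**A good event.** For $J=(s,t]$, let $\bar p_J$ be the true conditional density of $(Y_u)_{u\in J}$ given $(S_s,x_{s+1})$, evaluated at the data. Put $\zeta_J=\bar p_J/\prod_{u\in J}p_u^*$. Then $E\zeta_J^{-1}\le1$. Also $\zeta_J\le1/\pi_s(S_s)$, where $\pi_s(k)=P(S_s=k\mid\mathcal F_s)$, so $E\zeta_J\le\kappa$.

By (2.1), $Y_t$ is normal with bounded mean and variance given the true regimes. Markov's inequality and a union bound now show that, with overwhelming probability,

$$\max_{-q<t\le2n}|Y_t|\le L,\qquad \|A_I(\Phi)\|\le e^{L^2},\qquad e^{-L^2}\le\zeta_I\le e^{L^2} \tag{S.2}$$

for all $I\subset(0,2n]$ and $\Phi\in\mathbb G$.

On this event, let $\bar A_I$ be $A_I(\Phi)$ with $\bar\alpha$ in place of $\alpha$. Entrywise, $A_I(\Phi)\le\bar A_I=\{1+O(n^{-2})\}A_I(\Phi^\circ)$. Since $p_t^*\ge e^{-CL^2}$, telescoping gives $\|\bar A_I-A_I(\Phi)\|\le e^{CL^2-L^{b+3}}$. Hence, for all $\Phi$ and $t\le2n$,

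$$|Z_{0,t}(i;\Phi)-Z_{0,t}(i;\Phi^\circ)|\le Cn^{-2}Z_{0,t}(i;\Phi^\circ)+e^{-L^{b+2}}. \tag{S.3}$$

## S2. A single parameter value

The next lemma uses the standard relation between square roots of likelihood ratios and Hellinger distance (van de Geer, 2000). Stationarity is also used to pass from cumulative to terminal loss by Han et al. (2023, 2024).

**Lemma 1.** *For each fixed $\Phi$, each $i$ and each $R\ge0$,*

$$E\big[d_{0,n}(i)\,1\{Z_{0,n}(i)\ge e^{-R}\}\big]\le Ch(R+L)/n.$$

*Proof.* By stationarity, the expectation is unchanged if $(0,n)$ is replaced by $(t-n,t)$, for $0\le t<n$. The forecast started at time $t-n$ is a mixture of the forecasts started at time $0$, with weights

$$A_{(t-n,0]}(i,j)\,Z_{0,t}(j)/Z_{t-n,t}(i).$$

Suppose that $Z_{t-n,t}(i)\ge e^{-R}$. The states with $Z_{0,t}(j)<e^{-R}/n$ then have total weight at most $Z_{t-n,0}(i)/n$, which has mean $1/n$. By convexity of $H^2$ and averaging over $t$, the expectation is at most

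$$\frac1n+\frac1n\sum_{j}E\sum_{t=0}^{n-1}d_{0,t}(j)\,1\{Z_{0,t}(j)\ge e^{-R}/n\}. \tag{S.4}$$

Fix $j$ and a residue class $t_k=t_0+kh$. By (S.1),

$$U_k=Z_{0,t_k}(j)^{1/2}\exp\Big\{\sum_{l<k}d_{0,t_l}(j)\Big\}$$

is a nonnegative supermartingale with $EU_0\le1$. The maximal inequality gives $E\log^+\sup_kU_k\le1$. Consider the last $k$ with $t_k<n$ at which the indicator equals one. At this $k$,

$$\sum_{l\le k}d_{0,t_l}(j)\le1+\log^+\sup_lU_l+(R+L)/2.$$

Summing over the $h$ classes and the $\kappa$ states in (S.4) proves the lemma. ∎

It remains to reduce the supremum over $\Phi$ to $L^C$ non-random parameter values.

## S3. Loss of rank

For $1\le r\le\kappa$, call an interval *$r$-singular for $\Phi$* if it contains an interval $J$ with

$$\|\Lambda^r\{A_J(\Phi)/\zeta_J\}\|\le e^{-L^3}.$$

For $J=(s,t]$, the matrix $A_J/\zeta_J$ depends only on $S_s$, $x_{s+1}$ and the observations in $J$. Let $N_r(I,\Phi)$ be the largest number of disjoint $r$-singular subintervals of $I$.

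**Lemma 2.** *There is a non-random partition of $\mathbb G$ into at most $L^C$ classes such that, with overwhelming probability,*

$$N_r(I,\Phi)\le L^7\{N_r(I,\Phi')+1\}$$

*for all $r$, all $I\subset(0,2n]$, and all $\Phi,\Phi'$ in the same class.*

*Proof.* Put $g=\lceil L^2\rceil$. Let $Q_k$ be the law of the true process started from regime $k$ and zero lagged values.

Condition on the complete past, including the regimes, at a time $s$ with $S_s=k$ and lagged values bounded by $L$. The law of the regimes and lag vectors from time $s+g$ onwards is then within $o(1)$, in total variation, of the corresponding law under $Q_k$. To see this, use the same regimes in both processes, and the same innovations up to time $s+g-q-1$. By (2.1), the lag vectors then differ by $O(L\rho_0^{g-q-1})$. The next $q+1$ observations can therefore be coupled to agree with probability $1-o(1)$, after which the processes coincide.

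Let $\tau$ be the least $t$ for which $(g,g+t]$ is $r$-singular for $\Phi$. Let $T(\Phi,r,k)$ be the least median of $\min(\tau,4n)$ under $Q_k$. Form the classes by fixing $\lfloor\log_2T(\Phi,r,k)\rfloor$ for all $r$ and $k$.

Fix a class and $r$, and let $T_k$ be the power of two with $T_k\le T(\Phi,r,k)<2T_k$ on that class. Let $V_k(I)$ be the largest number of disjoint intervals $(t,t+g+2T_k]\subset I$ with $S_t=k$. We compare both counts with the $V_k$.

Choosing these intervals greedily from the left attains $V_k(I)$, and their left endpoints are stopping times. If such an interval fits in $(0,2n]$, the truncation at $4n$ does not affect the median. The interval is then $r$-singular for $\Phi'$ with conditional probability at least $1/3$, provided the lagged values are bounded by $L$. Thus $g$ consecutive failures have probability at most $(2/3)^g$ on (S.2). By a union bound, with overwhelming probability,

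$$V_k(I)\le g\{N_r(I,\Phi')+1\}.$$

In the other direction, let $I=(u_0,v]$. Let $u_{j+1}$ be the first $u$ for which $(u_j+g,u]$ is $r$-singular for $\Phi$. Among disjoint singular intervals, at most $g+1$ can begin in $(u_j,u_{j+1}]$. If $m$ steps are completed in $I$, it follows that $N_r(I,\Phi)\le(g+1)(m+1)$.

Call a step *long* if $u_{j+1}-u_j\ge g+T_k$, where $k=S_{u_j}$. Each step is long with conditional probability at least $1/3$. As before, with overwhelming probability every $g$ consecutive steps include a long one.

At most $2V_k(I)+1$ completed long steps start in regime $k$. Indeed, after omitting the last, every second one supplies an interval counted by $V_k(I)$. Combining these bounds gives $N_r(I,\Phi)\le Cg^3\{N_r(I,\Phi')+1\}$. ∎

Let $G$ be the event on which (S.2) and Lemma 2 hold. Within a class, write $N_r(I)=\max_\Phi N_r(I,\Phi)$. Also set $N_{\kappa+1}(I)=|I|$ and $\Lambda^{\kappa+1}=0$.

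On $G$, the presence of $N$ disjoint $r$-singular subintervals gives $\|\Lambda^rA_I\|\le\exp\{-NL^3+(2N+1)rL^2\}$. Therefore, for $\beta\ge1$,

$$N_r(I)\ge L^{\beta+8}\ \Longrightarrow\ \|\Lambda^rA_I(\Phi)\|\le e^{-L^\beta}\text{ throughout the class}. \tag{S.5}$$

Directly from the definition and (S.2),

$$I\text{ is not }r\text{-singular for }\Phi\ \Longrightarrow\ \|\Lambda^rA_I(\Phi)\|\ge e^{-2L^3}. \tag{S.6}$$

## S4. Polynomial approximation of the likelihood

Polynomials are taken in the coordinates $(\alpha_{ij},\theta_j,\nu_j^{-1/2})$, whose number is fixed.

**Lemma 3.** *Let $\mathcal P$ be a finite set. Consider any family of polynomials of degree at most $L^a$ that are bounded in absolute value by $L^a$ on $\mathcal P$. Then $\mathcal P$ splits into at most $L^{C(a)}$ pieces on which every member varies by at most $L^{-a}$.*

*Proof.* The restrictions to $\mathcal P$ span a space of dimension $N\le L^C$. Choose $N$ members $P_1,\ldots,P_N$ whose absolute determinant, in a fixed basis of this space, is at least half the supremum. By Cramer's rule, every member is a linear combination of these with coefficients bounded by $2$.

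Partition $\mathcal P$ by the signs of the polynomials $P_i-kL^{-a}/(2N)$, for integers $|k|\le2NL^{2a}+1$. Any $s\ge d$ polynomials of degree at most $D$ in $d$ variables have at most $(CsD)^d$ sign patterns (Warren, 1968; Pollack and Roy, 1993). This bounds the number of pieces. ∎

Call a nonnegative function $f$ *$\beta$-regular* on $\mathcal P$ if it is within $e^{-L^\beta}$ of a polynomial of degree at most $L^C$ on $\mathcal P$, and

$$f(\Phi)\le(1+L^{-\beta})f(\Phi')+e^{-L^\beta}\qquad(\Phi,\Phi'\in\mathcal P).$$

A matrix is $\beta$-regular if its entries are. Call a family of matrices *tame* if, for every $\beta$, the domain has a non-random partition into at most $L^C$ pieces on which all members are $\beta$-regular. Here $C$ may depend on $\beta$. Our families are indexed by outcomes in $G$, among other things, so the coefficients of the polynomials may depend on the data.

**Proposition 1.** *The family of all $A_I(\cdot)$, over $I\subset(0,2n]$ and outcomes in $G$, is tame on $\mathbb G$.*

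The proof follows the rank of long products. While the rank stays equal to $r$, the posterior chain moves along $r$ almost separate tracks. This picture is related to the decomposition of non-homogeneous chains by Blackwell (1945) and Sonin (1996). Identity (S.9) below is a skeleton decomposition, as in Goreinov et al. (1997).

*Proof.* Work in one class of Lemma 2. We prove the following by downward induction on $r$.

> $(\mathrm H_r)$: For every $a$, the matrices $A_I$ with $N_r(I)\le L^a$ form a tame family.

The proposition follows from $(\mathrm H_1)$ and (S.5).

Expanding products gives a *product rule*. A product of at most $L^a$ matrices, each $(\beta+a+3)$-regular and of norm at most $e^{L^2}$, is $\beta$-regular.

For $(\mathrm H_{\kappa+1})$ it thus suffices to treat a single $A_t$. Partition the grid so that $\log\alpha_{ij}$, $\theta_j$ and $\nu_j$ vary by at most $L^{-\beta-3}$. This needs $L^C$ pieces. On each, the polynomial $(Y_t-\theta_j^\top x_t)^2/(2\nu_j)$ varies by $O(L^{-\beta-1})$. Taylor expansion of the exponential gives $\beta$-regularity.

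Now assume $(\mathrm H_{r+1})$, and fix $a\ge1$ and $\beta\ge5$. We construct a partition such that, on each piece, every $A_I$ with $N_r(I)\le L^a$ is a product of at most $L^{a+4}$ matrices $A_J$ that are $\beta$-regular. Since $\beta$ is arbitrary, the product rule then gives $(\mathrm H_r)$.

Call an error *negligible* if it is $O\{\exp(-L^{\beta+5}+CL^4)\}$, and write $\approx$ for equality up to such an error.

A *block* is an interval extended to the right until $N_{r+1}$ first reaches $L^{\beta+13}$. By (S.5), the minors of order $r+1$ of its matrix are negligible throughout the class. By $(\mathrm H_{r+1})$, there is a partition on which all $A_J$ with $N_{r+1}(J)\le L^{\beta+14}$ are $(\beta+5)$-regular. These include single time points, incomplete blocks, blocks and pairs of adjacent blocks. Fix a piece $\mathcal P$ and a reference point $\Phi_0\in\mathcal P$.

**Step 1: factorization.** Cut $I$ into at most $2L^a+1$ intervals, each either a single point or not $r$-singular for $\Phi_0$. Cut each interval of the second kind into blocks and an incomplete block. Within one such interval, number the block boundaries $0,\ldots,N$. For the rest of this proof, $A_{s,t}$ denotes the product between boundaries $s$ and $t$. Put

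$$D_t=\operatorname{diag}\{A_{t,N}(\Phi_0)\mathbf 1\},\qquad M_{s,t}=D_s^{-1}A_{s,t}(\Phi_0)D_t .$$

The $M_{s,t}$ are the transition matrices of a non-homogeneous Markov chain.

By (S.6), some row $U$ of $\Lambda^rA_{0,N}(\Phi_0)$ has absolute sum at least $e^{-2L^3}$. Here $U$ is a set of $r$ states. Let $w_t$ be row $U$ of $\Lambda^rM_{0,t}$. By (S.2),

$$D_0(i)\ge e^{-3L^3}\ \ (i\in U),\qquad 1=\|w_0\|_1\ge\|w_1\|_1\ge\cdots\ge\|w_N\|_1\ge e^{-3L^3}.$$

Fix a small $\delta>0$ depending only on $\kappa$. Cut the blocks into $O(L^3)$ *runs*, separated by single blocks, so that $\|w_t\|_1$ retains at least a fraction $1-\delta$ of its value along each run. Split runs of fewer than three blocks into single blocks.

This writes $A_I$ as a product of at most $L^{a+4}$ factors. Only the remaining runs need further work. Fix one, with end boundaries $s_0$ and $s_1$.

**Step 2: tracks.** Put $\eta=\sqrt\delta$. Constants that multiply $\eta$, or the numbers $e_t$ below, depend only on $\kappa$.

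Let $\{i_1,\ldots,i_r\}$ index a coordinate of $w_{s_0}$ of largest modulus. It carries at least a fraction $2^{-\kappa}$ of the norm. The corresponding row of $\Lambda^rM_{s_0,s_1}$ therefore has absolute sum at least $1-2^\kappa\delta$.

Start independent copies of the chain at $i_1,\ldots,i_r$. Since a determinant is bounded in modulus by the permanent, they end in distinct states with probability at least $1-2^\kappa\delta$. Label each final state by the copy most likely to end there. Copy $k$ then ends with label $k$ with probability $1-O(\eta)$.

Let $i_k(t)$ be a most probable state of copy $k$ at boundary $t$, and call it the *pivot of track $k$*. Its probability is at least $1/\kappa$.

Let $F_t(i,\cdot)$ be the law of the final label given state $i$ at $t$. Then $F_t(i_k(t),k)=1-O(\eta)$, so the pivots at $t$ are distinct. Along copy $k$, the vector $F_t$ is a martingale whose expected squared increments sum to $O(\eta)$. A move between pivots of different tracks changes this vector by at least one in Euclidean norm. Hence

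$$\sum_t\sum_{k\ne l}M_{t,t+u}\{i_k(t),i_l(t+u)\}=O(\eta),\qquad u=1,2. \tag{S.7}$$

The chosen coordinate of $w_{s_0}$ has modulus at least $ce^{-3L^3}$. So for each $k$, some $i\in U$ has $M_{0,s_0}(i,i_k)\ge ce^{-3L^3}$, and then $M_{0,t}\{i,i_k(t)\}\ge ce^{-3L^3}$. It follows that

$$e^{-7L^3}\le D_t(i_k(t))\le e^{L^2}. \tag{S.8}$$

Let $X$ consist of the $r$ pivot rows of $M_{t,t+1}$, and let $\mu$ be the law of copy $k$ at $t+1$. Since $XF_{t+1}=\mathrm{Id}+O(\eta)$, some minor of order $r$ of $X$ is bounded away from zero.

By (S.8) and the definition of a block, appending the row $\mu$ to $X$ gives negligible minors of order $r+1$. Thus $\mu\approx yX$ for some row vector $y$. Multiplying by $F_{t+1}$ shows that $y$ is within $O(\eta)$ of the $k$th unit vector. Row $k$ of $X$ is therefore within $O(\eta)$ of $\mu$.

Consequently, a chain started at $i_k(s)$ is at $i_k(t)$ with probability at least $1/\kappa-O(\eta)$, for every $t\ge s$ in the run. It visits a pivot of another track with probability $O(\eta)$, because such a visit makes a wrong final label likely. For small $\delta$ we obtain:

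> $(*)$ The chain goes from $i_k(s)$ to $i_k(t)$, avoiding the pivots of all other tracks, with probability at least $1/(2\kappa)$.

**Step 3: reduction to $r\times r$ matrices.** Now let $\Phi$ range over $\mathcal P$, keeping the pivots and the $D_t$ fixed. Let $\Pi_t$ be the $\kappa\times r$ matrix whose $k$th column is $D_t(i_k(t))$ times the unit vector at $i_k(t)$. Let $W_t$ be the $r\times\kappa$ matrix with rows $A_{t,t+1}(i_k(t),\cdot)/D_t(i_k(t))$. Put

$$B_t=W_t\Pi_{t+1},\qquad B_t'=W_tA_{t+1,t+2}\Pi_{t+2},\qquad R_t=B_t'B_{t+1}^{-1}.$$

At $\Phi_0$, the entries of $B_t$ and $B_t'$ are transition probabilities between pivots. Elsewhere in $\mathcal P$ they differ from these by a factor $1+o(1)$ and a negligible term.

By (S.7) and $(*)$, the matrices $B_t$, $B_{t+1}$, $B_t'$ and $R_t$ thus have diagonal entries in $[c,C]$. Their off-diagonal entries are bounded in modulus by numbers $e_t\ge n^{-2}$ with $\sum_te_t=O(\eta)$.

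The entries of a Schur complement are ratios of minors. By (S.8), the pivot minor of $A_{t,t+1}$ has modulus at least $e^{-CL^3}$. Hence

$$A_{t,t+1}\approx A_{t,t+1}\Pi_{t+1}B_t^{-1}W_t. \tag{S.9}$$

In particular, $W_tA_{t+1,t+2}\approx R_tW_{t+1}$. Write $R_{s,t}=R_s\cdots R_{t-1}$. For $s_0\le s\le t<s_1$, we claim that

$$W_sA_{s+1,t+1}\approx R_{s,t}W_t,\qquad A_{s,t+1}\approx A_{s,s+1}\Pi_{s+1}B_s^{-1}R_{s,t}W_t. \tag{S.10}$$

The error in the first relation is $\sum_{s\le u<t}R_{s,u}E_uA_{u+2,t+1}$, with each $E_u$ negligible. It is negligible if $\|R_{s,u}\|\le e^{L^4}$ for all $u<t$. In that case, multiplying the relation by $\Pi_{t+1}B_t^{-1}$ gives $\|R_{s,t}\|\le e^{CL^3}$. Induction on $t$ proves the first relation, and (S.9) gives the second.

**Step 4: the track weights.** Put $g_{s,t,k}=\sum_{s\le u<t}\log R_u(k,k)$. We show that

$$|g_{s,t,k}|\le L^{a+4}\quad\text{on }\mathcal P. \tag{S.11}$$

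The upper bound uses positivity. Let $v_t$ be row $k$ of $W_t$, and let $v_t'$ be the sum of its other rows. With operations taken entrywise, put

$$z_t=(v_t-v_t')_+=v_t-\min(v_t,v_t').$$

Every coordinate of $\min(v_t,v_t')A_{t+1,t+2}\Pi_{t+2}$ is bounded by a sum of off-diagonal entries of $B_t'$. So (S.9) gives

$$z_tA_{t+1,t+2}\approx\{R_t(k,\cdot)+O(e_t)\}W_{t+1}.$$

Let $m_t=R_t(k,k)-Ce_t$, which exceeds $Ce_t$ for small $\delta$. The right side is at least $m_t(v_{t+1}-v_{t+1}')$, and the left side is nonnegative. Therefore $z_tA_{t+1,t+2}\ge m_tz_{t+1}$, up to a negligible error.

The $k$th coordinate of $z_t\Pi_{t+1}$ is at least $c$, whereas $\|z_sA_{s+1,t+1}\Pi_{t+1}\|\le e^{CL^3}$. Iterating, and controlling the errors by induction as in Step 3, gives $\prod_{s\le u<t}m_u\le e^{CL^3}$. Since $\sum e_u=O(\eta)$, we obtain $g_{s,t,k}\le CL^3$.

For the lower bound, note that

$$\sum_kg_{s,t,k}=\log|\det R_{s,t}|+O(1).$$

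Suppose that the interval between boundaries $s$ and $t+1$ is not $r$-singular for $\Phi$. Then (S.6) and (S.10) give $|\det R_{s,t}|\ge e^{-CL^3}$.

In general, $N_r(I,\Phi)\le L^a$. So $R_{s,t}$ splits into at most $L^a+1$ products of this kind and $O(L^a)$ single factors, each of the latter having determinant at least $c$. Thus $\sum_kg_{s,t,k}\ge-CL^{a+3}$. Together with the upper bound, this proves (S.11).

**Step 5: polynomial approximation.** On $\mathcal P$, the matrices $B_t$ and $B_t'$ differ from their values at $\Phi_0$ by $o(1)$. Truncate the series for the inverse and the logarithm about these values. This shows that the entries of $B_t^{-1}$ and $R_t$, and the functions $g_{s,t,k}$, are polynomials of degree at most $L^C$, up to negligible errors.

By (S.11), Lemma 3 applies to the polynomials approximating the $g_{s,t,k}$. We apply it to all of them together, over all outcomes in $G$, all intervals and runs, and *all reference points* $\Phi_0\in\mathcal P$. This gives a non-random refinement on which every $g_{s,t,k}$ varies by at most one. From now on, $\Phi$ and $\Phi_0$ lie in the same refined piece $\mathcal P'$.

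At $\Phi_0$ we have $W_tD_{t+1}\mathbf 1=\mathbf 1$. Hence $R_t\mathbf 1\approx\mathbf 1$ and $R_t(k,k)=1+O(e_t)$ there. It follows that $g_{s,t,k}=O(1)$ throughout $\mathcal P'$.

Expand $R_{s,t}$ by the number $j$ of off-diagonal factors. Each term is a product of $j$ off-diagonal entries and $j+1$ factors of the form $\exp(g_{u,v,k})$. The terms of order $j$ have total modulus at most $C^{j+1}/j!$. In particular,

$$\|R_{s,t}\|\le C\quad\text{on }\mathcal P'. \tag{S.12}$$

Discard the terms with $j>L^{\beta+1}$, and replace the exponentials by Taylor polynomials. There are at most $\exp(CL^{\beta+2})$ remaining terms, so their accumulated error is at most $e^{-L^{\beta+4}}$. By (S.10), each entry $f$ of $A_{s_0,s_1}$ is within $e^{-cL^{\beta+1}}$ of a polynomial of degree at most $L^C$ on $\mathcal P'$.

**Step 6: relative variation.** We first show that each such entry satisfies

$$f(\Phi)\le Cf(\Phi_0)+e^{-L^\beta}\qquad(\Phi\in\mathcal P'). \tag{S.13}$$

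Write $f$ as a sum of nonnegative weights over paths of states at the block boundaries. An *excursion* is a path segment with no pivot at an interior boundary.

At $\Phi_0$, multiply (S.9) by $D_{t+1}\mathbf 1$ and by $\mathbf 1$. Up to negligible errors, this gives

$$D_t\mathbf 1\le CA_{t,t+1}\Pi_{t+1}\mathbf 1,\qquad A_{t,t+1}\mathbf 1\le e^{CL^3}D_t\mathbf 1.$$

Let $A^-_{t,t+1}$ be $A_{t,t+1}(\Phi_0)$ with its pivot columns set to zero. The first inequality gives $A^-_{t,t+1}D_{t+1}\mathbf 1\le(1-c)D_t\mathbf 1$, up to a negligible error.

Iterate this $m=\lceil L^{\beta+1}\rceil$ times, and use the second inequality for one further block. Excursions of $m+1$ blocks then have total weight at most $e^{-cL^{\beta+1}}$ at $\Phi_0$.

Consider the total weight of the excursions between two given states at boundaries at most $m+1$ blocks apart. By regularity of the blocks, its value at $\Phi$ is at most twice its value at $\Phi_0$, plus a negligible term. By (S.2), paths containing an excursion of more than $m$ blocks therefore contribute at most $e^{-cL^{\beta+1}}$ to $f(\Phi)$. A remaining path with no pivot is a single short excursion, and is covered by the comparison just made.

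Decompose every other remaining path as follows. Follow it to its first pivot, and from there to its last pivot on the same track. Call this second segment a *stay*. Follow it to its next pivot, and repeat. This produces at most $r$ stays on distinct tracks, separated by short excursions. The tracks and endpoints of the stays form the *skeleton* of the path. There are at most $n^C$ skeletons.

Scale the weight of a stay from $i_k(s)$ to $i_k(t)$ by $D_t(i_k(t))/D_s(i_k(s))$. At $\Phi$, all such stays have total scaled weight at most $C$, by (S.10) and (S.12). At $\Phi_0$, those that avoid the pivots of other tracks have total scaled weight at least $1/(2\kappa)$, by $(*)$.

With these restricted stays, different skeletons give disjoint sets of paths. Comparing the at most $2r+1$ factors for each skeleton, and summing over skeletons, proves (S.13).

By (S.13), the functions $f(\cdot)/\{f(\Phi_0)+e^{-L^\beta}\}$ are bounded on $\mathcal P'$. By Step 5, they are within $e^{-cL^{\beta+1}}$ of polynomials of degree at most $L^C$. Apply Lemma 3 again, over all outcomes, intervals, runs, entries and $\Phi_0\in\mathcal P'$, so that these functions vary by at most $L^{-\beta-1}$.

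In each final piece choose one reference point $\Phi_0$ and use its factorization from Step 1. All the factors are then $\beta$-regular on that piece. This proves $(\mathrm H_r)$. ∎

## S5. Proofs of the main results

**Proof of Theorem 1.** The forecast from $(\Phi,\gamma)$ is a mixture of the forecasts from the initial states $i$, with weights proportional to $\gamma_iZ_{0,n}(i)$. On $\Theta_n(b)$, the states with $Z_{0,n}(i)<e^{-2L^b}$ have total weight at most $1/n$. By convexity, it suffices to fix $i$ and bound the expected supremum of $d(\Phi)=d_{0,n}(i;\Phi)$ over

$$\{\Phi:Z_{0,n}(i;\Phi)\ge e^{-2L^b}\}. \tag{S.14}$$

Write $Z_t(\Phi)=Z_{0,t}(i;\Phi)$ and $\xi(\Phi)=\{Z_{n+h}(\Phi)/Z_n(\Phi)\}^{1/2}$. Apply Proposition 1 with $\beta=b+2$.

Let $\Phi$ satisfy (S.14), and let $\mathcal P$ be the piece containing $\Phi^\circ$. On $G$, (S.3) gives

$$\xi(\Phi)=\{1+O(n^{-2})\}\xi(\Phi^\circ)+O(n^{-2}).$$

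Also, $Z_n$ varies by a factor $1+o(1)$ on $\mathcal P$, and exceeds $e^{-3L^b}$ there.

If $Z_{n+h}\le e^{-L^{b+1}}$ somewhere on $\mathcal P$, then $\xi\le n^{-3}$ throughout $\mathcal P$. Otherwise $Z_{n+h}$ also varies by a factor $1+o(1)$, and we can expand both square roots in Taylor series. In either case, $\xi$ is within $n^{-3}$ of a polynomial on $\mathcal P$, of degree at most a non-random $D\le L^C$.

Consider evaluation at the points of $\mathcal P$ as linear functionals on the polynomials of degree at most $D$. Choose among them a basis of their span with maximal absolute determinant. This gives non-random *nodes* $\Phi_1,\ldots,\Phi_N\in\mathcal P$, with $N\le L^C$, such that

$$P(\Phi^\circ)=\sum_jc_jP(\Phi_j),\qquad |c_j|\le1,\qquad\sum_jc_j=1,$$

for every such polynomial $P$. The $c_j$ depend only on $\Phi^\circ$. Hence $\xi(\Phi^\circ)=\sum_jc_j\xi(\Phi_j)+O(n^{-2})$ on $G$.

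Take conditional expectations given $\mathcal F_n$. For every parameter value, $E(\xi^2\mid\mathcal F_n)\le1$, so the complement of $G$ contributes at most $P(G^c\mid\mathcal F_n)^{1/2}$. By (S.1),

$$d(\Phi)\le\sum_jd(\Phi_j)\,1\{Z_n(\Phi_j)\ge e^{-3L^b}\}+L^C\{n^{-2}+P(G^c\mid\mathcal F_n)^{1/2}\}.$$

The indicators may be inserted because they are $\mathcal F_n$-measurable and equal one on $G$. If $P(G\mid\mathcal F_n)=0$, the inequality is trivial.

Extend the sum to the nodes of all pieces. It has at most $L^C$ terms and no longer depends on $\Phi$. By Lemma 1, each term has expectation at most $ChL^b/n$. Since $G$ has overwhelming probability, the theorem follows. ∎

**Proof of Corollary 1.** Since $H^2\le1$, Theorem 1 gives $EH^2(\widehat f,f^*)\le L^C/n$.

The excess mean-squared error is the expected squared difference between the two predictive means. For fixed $h$, both predictive second moments are at most $C\|x_{n+1}\|^2$. By the Cauchy–Schwarz inequality, the squared difference is at most $C\|x_{n+1}\|^2H^2(\widehat f,f^*)$. Splitting on the event that the lagged values are bounded by $L$, and using their Gaussian tails, proves the first bound.

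For the second, use

$$u\log u-u+1\le C(1+\log^+u)(\sqrt u-1)^2,\qquad \log\{f^*(y)/\widehat f(y)\}\le C(\|x_{n+1}\|^2+\|y\|^2).$$

The region where $f^*\le\widehat f$, or where all coordinates of $x_{n+1}$ and $y$ are bounded by $L$, contributes at most $CL^2H^2$. The remaining region contributes $O(n^{-2})$ in expectation, again by the Gaussian tails of the true process.

Finally, Theorem 1 gives $\sum_nE\Delta_{n,1}/(\log n)^{C+2}<\infty$. Kronecker's lemma yields the almost sure statement. ∎

**Proof of Theorem 2.** (i) Compare independent $N(0,1)$ observations with independent $N(n^{-1/2},1)$ observations. The two sample laws are within $1/2$ in total variation. The squared Hellinger distance between their predictive densities is $1-e^{-h/(8n)}\ge h/(16n)$. Since $H$ is a metric, the two-point argument gives the bound.

(ii) Let $E_s$ be the event that the walk $\sum_{t=s+1}^{s+k}(Y_t-\tfrac12)$ reaches $\log(6s)$ for some $k\le4\log s$. This walk is the log-likelihood ratio of $N(1,1)$ to $N(0,1)$.

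Under $N(1,1)$, the walk has drift $1/2$. It reaches the level in time with probability tending to one, and its overshoot is tight. A change of measure therefore gives $P(E_s)\ge c/s$.

For $s_j=\lceil5j\log j\rceil$ and large $j$, these events depend on disjoint sets of observations. Since $\sum_j1/s_j=\infty$, infinitely many of them occur almost surely.

When $E_s$ occurs, let $n\le2s$ be the crossing time. Start in the regime $N(0,1)$, and enter an absorbing regime $N(1,1)$ with probability $1/n$ at each step. The path that never switches contributes $(1-1/n)^n\ge1/4$ to the likelihood ratio. The path that switches at $s+1$ contributes at least $6s/n\ge3$ times as much. So the likelihood ratio is at least one, and the filtered probability of the second regime is at least $3/4$. ∎

**Proof of Theorem 3.** Round the emission probabilities in the same way as the transition probabilities, and use both as polynomial coordinates. In (S.2), replace $|Y_t|\le L$ by $p_t^*\ge e^{-L^2}$, which fails with probability at most $|\mathcal Y|e^{-L^2}$. Then (S.3) holds as before.

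In Lemma 2 no coupling is needed, since the future depends on the complete past only through the current state. In the base case of Proposition 1, the entries of $A_t$ are monomials. They are $\beta$-regular once the logarithms of all parameters vary by at most $L^{-\beta-3}$.

Likelihood ratios now have mean at most one, which is all that was used, and (S.1) remains valid. The rest of the proof of Theorem 1 is unchanged. ∎
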